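\documentclass[a4paper,fleqn,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\divx}{\operatorname{div}_x}
\newcommand{\gradx}{\nabla_x}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\LQ}{L^2(Q)}
\newcommand{\LO}{L^2(\Omega)}
\newcommand{\Ainv}{A^{-1/2}}
\newcommand{\Ahalf}{A^{1/2}}
\newcommand{\hv}{\widehat v}
\newcommand{\hS}{\widehat S}
\newcommand{\hR}{\widehat{\mathcal R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{The direct certificate for parabolic obstacle problems\\
by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Damircheli's direct certificate bounds the flux, energy and final-time errors of
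an approximate solution of a parabolic obstacle problem by computable residuals.
Its proof goes through a first-order error equation for state, flux and
multiplier. We obtain the same theorem from the energy inequality for the state
alone. The flux error is exactly the square that Young's inequality would
discard in that estimate, so it requires no argument of its own. The approximate
multiplier enters through one inequality between real numbers. The proof of the
bound uses neither the exact multiplier nor the first-order error equation, and
the two preparatory lemmas on truncation and projection are not needed. An
example shows that the constants are attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

Melting, unilateral contact and optimal stopping all lead to diffusion above an
obstacle. When such a problem is solved by a neural network, or by any method
without Galerkin orthogonality, the accuracy has to be read off from the output
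itself. Damircheli \cite[Thm.~3.2]{Dam} recently gave a guaranteed bound for this
purpose, which controls the flux together with the state. We give a simpler proof
of it, following the chain
\[
\text{energy inequality for the state}\Longrightarrow\text{completed square}
\Longrightarrow\text{certificate}.
\]

\paragraph{Main result.} Let $u$ be the solution, $\sigma=-A\gradx u$ its flux and
$g$ the obstacle. Let $(v,\tau,\mu)$ approximate the state, flux and multiplier,
and put $\hv=\max\{v,g\}$ and $e=u-\hv$. The certificate, restated as
Theorem~\ref{thm:direct}, says that for $0<\theta\le1$
\[
\|\Ainv(\sigma-\tau)\|^2+(1-\theta)\|\Ahalf\gradx e\|^2+\|e(T)\|_\Omega^2
\le\|\hS\|^2+\|e(0)\|_\Omega^2+2\rho_c^2+\frac{c_F^2}{\alpha\theta}\|\hR\|^2 .
\]
Here $\hS=\Ainv\tau+\Ahalf\gradx\hv$, $\hR$ is the residual of the differential
equation, and $\rho_c^2=(\mu,\hv-g)$.

\paragraph{The simplification.} With $p=\Ahalf\gradx e$, the ordinary energy
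estimate for $e$ contains the cross term $-2(\hS,p)$. Bounding it by
$\|\hS\|^2+\|p\|^2$ gives away $\|\hS+p\|^2$. But $\hv$ cancels from this sum:
\[
\hS+p=\Ainv(\tau-\sigma).
\]
The flux bound is thus already contained in the estimate for the state.

In \cite{Dam}, Stampacchia's truncation theorem is first used to show that
$(\hv,\tau,\mu)$ is again an admissible element of a graph space (Lemmas~2.5
and~3.1 there). Two identities for $(\sigma-\tau,\gradx e)$ are then derived, one
from the constitutive law and one from the first-order error equation. The
multiplier error is estimated against $e$, and the results are assembled. Here no
projected triple is formed, and no equation for the flux or multiplier error is
tested. One test of the variational inequality gives \eqref{eq:square}, in which
neither multiplier occurs. Integrating the scalar inequality \eqref{eq:scalar}
then yields the certificate.

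\paragraph{Relation to prior work.} The ingredients are known. The closest
argument is that of Apushkinskaya and Repin \cite[proof of Thm.~2.1]{AR} for the
heat operator. Our inequality \eqref{eq:test} is their opening step with general
coefficients; they go on to apply the Cauchy--Schwarz and Young inequalities and
obtain a bound for the state only. A version of \eqref{eq:test} also appears in
\cite[proof of Cor.~3.4]{Dam}, where it is deduced from the first-order error
equation and used for a state bound. Keeping the square is the idea of the
hypercircle of Prager and Synge \cite{PS}, and of the error identities for
parabolic equations in \cite{AP,Rep21,Rep22}. A free multiplier $\mu\ge0$ at the
price $(\mu,\hv-g)$ comes from Repin's elliptic obstacle majorant; see
\cite{Rep08} and \cite[eq.~(30)]{HV}. Antil, Kaltenbach and Kirk \cite{AKK} derive
error identities for subgradient flows, including an unsteady obstacle problem,
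from Fenchel duality and the Br\'ezis--Ekeland--Nayroles principle. The
first-order setting of \cite{Dam} is that of \cite{CDFFK}. We know of no earlier
proof of the full theorem besides the one in \cite{Dam}, and no result of these
papers is used in ours.

\paragraph{Outline.} Section~\ref{sec:model} fixes the setting.
Section~\ref{sec:direct} contains the theorem, its proof and some by-products, and
Section~\ref{sec:conclusions} records the extent of the simplification.

\section{The obstacle problem and admissible triples}\label{sec:model}

Let $Q=(0,T)\times\Omega$, where $\Omega\subset\R^d$ is a bounded Lipschitz
domain. The norm and inner product of $\LQ$ and $\LQ^d$ are written $\|\cdot\|$
and $(\cdot,\cdot)$, and the norm of $\LO$ is $\|\cdot\|_\Omega$. Set
$s^+=\max\{s,0\}$ and
\[
V=L^2((0,T);H^1_0(\Omega)),\quad V^*=L^2((0,T);H^{-1}(\Omega)),\quad
W=\{y\in V:\partial_ty\in V^*\}.
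\]
The duality between $V^*$ and $V$ is $\pair{\cdot}{\cdot}$; in particular
$\pair{\divx q}{y}=-(q,\gradx y)$ for $q\in\LQ^d$ and $y\in V$. With $c_F$ the
Friedrichs constant of $\Omega$, we have $\|y\|\le c_F\|\gradx y\|$ on $V$. The
parabolic operator $P:W\to V^*$ is
\[
Py:=\partial_ty-\divx(A\gradx y)+b\cdot\gradx y+cy .
\]

\begin{assumption}[coefficients]\label{ass:coeff}
The entries of $A$ and $b$ and the functions $\divx b$ and $c$ lie in
$L^\infty(Q)$. Almost everywhere, $A$ is symmetric, $A\ge\alpha I$ for a constant
$\alpha>0$, and $c-\frac12\divx b\ge0$.
\end{assumption}

The only property of $P$ that we need is the usual energy inequality,
\begin{equation}\label{eq:energy}
2\|\Ahalf\gradx y\|^2+\|y(T)\|_\Omega^2-\|y(0)\|_\Omega^2\le2\pair{Py}{y}
\qquad\forall y\in W .
\end{equation}
To verify it, recall that $W\subset C^0([0,T];\LO)$ and
$2\pair{\partial_ty}{y}=\|y(T)\|_\Omega^2-\|y(0)\|_\Omega^2$
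\cite[\S5.9.2, Thm.~3]{Evans}. The lower-order terms satisfy
$(b\cdot\gradx y+cy,y)=\int_Q(c-\frac12\divx b)y^2\ge0$. For $y\in C_c^\infty(Q)$
this is the definition of $\divx b$ tested with $y^2$, and it extends to $V$ by
density.

\begin{assumption}[data and solution]\label{ass:data}
Let $f\in\LQ$, $u_0\in\LO$, $g\in H^1(Q)$ and $K_V=\{z\in V:z\ge g\}$. The
function $u\in W\cap K_V$ satisfies $u(0)=u_0$ and
\begin{equation}\label{eq:VI}
\pair{Pu}{u-z}\le(f,u-z)\qquad\forall z\in K_V .
\end{equation}
\end{assumption}

In \cite[Assumptions~2.2 and~2.3]{Dam} it is also required that
$g\in C^0(\overline Q)$, that $g\le0$ on the lateral boundary, that
$g(0)\le u_0$, and that $Pg-f$ be a difference of nonnegative functionals. These
conditions ensure that $u$ exists. Our proof applies to any solution and does not
use them. The exact flux and multiplier are $\sigma:=-A\gradx u$ and
$\lambda:=Pu-f$.

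\begin{definition}[admissible triple, {\cite[Def.~2.4]{Dam}}]\label{def:adm}
We call $(v,\tau,\mu)\in V\times\LQ^d\times\LQ$ \emph{admissible} if
\[
\text{(A1)}\ \ \partial_tv+\divx\tau-\mu\in\LQ,\qquad
\text{(A2)}\ \ \mu\ge0,\qquad
\text{(A3)}\ \ (g-v)^+\in W .
\]
\end{definition}

\section{The direct certificate from the energy inequality}\label{sec:direct}

\subsection{Statement and proof}

For an admissible triple, the feasible projection and the complementarity defect
are
\[
\hv:=\max\{v,g\}=v+(g-v)^+,\qquad
\rho_c^2:=(\mu,(v-g)^+)=(\mu,\hv-g),
\]
and the residuals are
\[
\hR:=f-\partial_t\hv-\divx\tau-b\cdot\gradx\hv-c\hv+\mu,\qquad
\hS:=\Ainv\tau+\Ahalf\gradx\hv .
\]

\begin{theorem}[direct certificate, {\cite[Thm.~3.2]{Dam}}]\label{thm:direct}
Under Assumptions~\ref{ass:coeff} and~\ref{ass:data}, let $(v,\tau,\mu)$ be
admissible with $\partial_tv\in\LQ$. The errors $e:=u-\hv$ and
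$e_\sigma:=\sigma-\tau$ satisfy
\begin{equation}\label{eq:graph}
\partial_te+\divx e_\sigma+b\cdot\gradx e+ce-(\lambda-\mu)=\hR
\quad\text{in }\LQ,
\end{equation}
and, for all $\theta\in(0,1]$,
\begin{equation}\label{eq:direct}
\begin{aligned}
&\|\Ainv e_\sigma\|^2+(1-\theta)\|\Ahalf\gradx e\|^2+\|e(T)\|_\Omega^2\\
&\qquad\le\|\hS\|^2+\|u_0-\hv(0)\|_\Omega^2+2\rho_c^2
+\frac{c_F^2}{\alpha\theta}\|\hR\|^2 .
\end{aligned}
\end{equation}
In particular, $\|\Ainv e_\sigma\|^2$ is at most the right-hand side at
$\theta=1$.
\end{theorem}

\begin{proof}
\emph{The bound \eqref{eq:direct}.} We use that $\hR\in\LQ$, which is checked
independently below. Put $p:=\Ahalf\gradx e$ and $r:=\hR-\mu$, so that $r$ does
not depend on $\mu$. By the definitions,
\[
f-P\hv=r+\divx(\Ahalf\hS),\qquad \hS+p=-\Ainv e_\sigma .
\]
Since $v\in W$, (A3) gives $\hv\in W\cap K_V$. Apply \eqref{eq:energy} to $e$,
and then \eqref{eq:VI} with $z=\hv$:
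\begin{equation}\label{eq:test}
2\|p\|^2+\|e(T)\|_\Omega^2-\|e(0)\|_\Omega^2
\le2\pair{Pe}{e}\le2\pair{f-P\hv}{e}=2(r,e)-2(\hS,p).
\end{equation}
Completing the square gives
\begin{equation}\label{eq:square}
\|\hS+p\|^2+\|p\|^2+\|e(T)\|_\Omega^2\le\|\hS\|^2+\|e(0)\|_\Omega^2+2(r,e).
\end{equation}
For $\kappa:=\alpha\theta/c_F^2$ we have, almost everywhere in $Q$,
\begin{equation}\label{eq:scalar}
2re\le\kappa e^2+\kappa^{-1}\hR^2+2\mu(\hv-g),
\end{equation}
because the right side minus the left is
$\kappa^{-1}(\hR-\kappa e)^2+2\mu(u-g)\ge0$. Integrate \eqref{eq:scalar} and
insert it into \eqref{eq:square}. As
$\kappa\|e\|^2\le\alpha\theta\|\gradx e\|^2\le\theta\|p\|^2$, this proves
\eqref{eq:direct}.

\emph{The identity \eqref{eq:graph}.} The terms in $u$, $\sigma$ and $\lambda$ add
up to $Pu-\lambda=f$, so in $V^*$ the identity is the definition of $\hR$. To see
that $\hR\in\LQ$, it suffices by (A1) and $\hv\in V$ to show that
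$\partial_t(y^+)\in\LQ$ for $y:=g-v\in H^1(Q)$. This is the standard argument with
difference quotients $\delta_h$ in time. We have
$|\delta_h(y^+)|\le|\delta_hy|$, and $\delta_hy$ is an average of translates of
$\partial_ty$. Hence, for $\varphi\in C_c^\infty(Q)$,
\begin{equation}\label{eq:quotient}
|(y^+,\partial_t\varphi)|=\lim_{h\to0}|(\delta_h(y^+),\varphi)|
\le\|\partial_ty\|\,\|\varphi\| ,
\end{equation}
and therefore $\partial_t(y^+)\in\LQ$.
\end{proof}

\subsection{Scope, gradient forms and sharpness}

The following remarks are not needed for the proof.

\begin{remark}[other feasible states]\label{rem:scope}
Inequality \eqref{eq:square} uses only that $\hv\in W$ is allowed as a test
function. With $\pair{r}{e}$ in place of $(r,e)$, it holds for any constraint
set, any feasible state in $W$ and any $\tau\in\LQ^d$. The form of the constraint
first matters in \eqref{eq:scalar}. Thus \eqref{eq:direct}, with
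$\rho_c^2=\int_Q\mu(\hv-g)$, holds for every $\hv\in W\cap K_V$ whose residual is
in $\LQ$. For this, given a solution $u$, the obstacle need only be measurable.
\end{remark}

\begin{remark}[checking (A3)]\label{rem:A3}
Condition (A3) is a hypothesis of the theorem, both here and in \cite{Dam}. In
applications it too can be verified without a chain rule or traces. Suppose, as
in \cite{Dam}, that $g$ is continuous on $\overline Q$ and nonpositive on the
lateral boundary. Let $v\in V$ with $\partial_tv\in\LQ$, and take
$v_n\in C_c^\infty(Q)$ with $v_n\to v$ in $V$. Each $w_n:=(g-v_n-1/n)^+$ vanishes
near the lateral boundary, and \eqref{eq:quotient} in the space variables gives
$\|\gradx w_n\|\le\|\gradx(g-v_n)\|$. So $(w_n)$ is bounded in $V$, and its $\LQ$
limit $(g-v)^+$ belongs to $V$. By \eqref{eq:quotient} it belongs to $W$.
\end{remark}

\begin{remark}[gradient forms]\label{rem:grad}
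Corollaries~3.3 and~3.4 of \cite{Dam} draw on intermediate steps of the original
proof. The inequalities they need remain available. Put
$\ell:=c_F\alpha^{-1/2}\|\hR\|$ and $\mathcal D_0:=\|e(0)\|_\Omega^2+2\rho_c^2$.
Since $(r,e)\le\ell\|p\|+\rho_c^2$, \eqref{eq:square} and \eqref{eq:test} give,
respectively,
\[
\|p\|^2\le\|\hS\|^2+\mathcal D_0+2\ell\|p\|,\qquad
\|p\|^2+\tfrac12\|e(T)\|_\Omega^2\le(\|\hS\|+\ell)\|p\|+\tfrac12\mathcal D_0 .
\]
These are the quadratic inequalities for $\|p\|$ that are solved there.
\end{remark}

\begin{remark}[the constants are attained]\label{rem:sharp}
Take $A=\alpha I$ and let $b,c,f,g,u_0$ vanish, so that $u=0$. Let $\phi\ge0$ be
the first Dirichlet eigenfunction, with $-\Delta\phi=c_F^{-2}\phi$ and
$\|\phi\|_\Omega=1$, and put $\nu:=\alpha/c_F^2$. For $\theta\in(0,1]$ the triple
\[
v=\phi,\qquad\tau=-(1+\theta)\alpha\gradx\phi,\qquad\mu=\nu\phi
\]
is admissible, with $\hS=-\theta\sqrt\alpha\,\gradx\phi$ and
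$\hR=-\theta\nu\phi$. Term by term, \eqref{eq:direct} becomes
\[
(1+\theta)^2\nu T+(1-\theta)\nu T+1\le\theta^2\nu T+1+2\nu T+\theta\nu T ,
\]
which is an equality. All four terms on the right are positive, so none of their
coefficients can be lowered, for any $\theta$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The direct certificate is the energy estimate for the state with its square
completed. The same computation gives the state majorant of \cite{AR} if the cross
term is estimated, and the flux bound of \cite{Dam} if it is kept. The first-order
system is needed for neither.

\paragraph{Limitations.} The original proof is itself short, and ours remains an
energy argument. It uses the same test function, the sign of $\mu(u-g)$ and
Friedrichs' inequality. The gain is the removal of the intermediate objects and
lemmas that connected these facts. The results of \cite{Dam} on neural
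attainability and on verified evaluation of the integrals are not treated here.

\begin{thebibliography}{99}

\bibitem{Dam} D.~Damircheli, Certified neural approximations for parabolic
obstacle problems, arXiv:2610.24202 (2026).

\bibitem{AR} D.~E. Apushkinskaya, S.~I. Repin, Functional a posteriori error
estimates for parabolic obstacle problems, arXiv:2109.14519 (2021); journal
version in Comput. Methods Appl. Math., doi:10.1515/cmam-2021-0156.

\bibitem{PS} W.~Prager, J.~L. Synge, Approximations in elasticity based on the
concept of function space, Quart. Appl. Math. 5 (1947) 241--269.

\bibitem{AP} I.~Anjam, D.~Pauly, An elementary method of deriving a posteriori
error equalities and estimates for linear partial differential equations,
arXiv:1612.01411 (2016).

\bibitem{Rep21} S.~I. Repin, Error identities for parabolic initial boundary
value problems, Zap. Nauchn. Sem. POMI 508 (2021) 147--172.

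\bibitem{Rep22} S.~Repin, A posteriori error identities for parabolic
convection--diffusion problems, Zap. Nauchn. Sem. POMI 519 (2022) 205--228.

\bibitem{Rep08} S.~Repin, A Posteriori Estimates for Partial Differential
Equations, Walter de Gruyter, Berlin, 2008.

\bibitem{HV} P.~Harasim, J.~Valdman, Verification of functional a posteriori
error estimates for obstacle problem in 1D, arXiv:1301.5923 (2013).

\bibitem{AKK} H.~Antil, A.~Kaltenbach, K.~L.~A. Kirk, Duality-based a posteriori
error identities for subgradient flows based on the
Br\'ezis--Ekeland--Nayroles principle, arXiv:2608.17845 (2026).

\bibitem{CDFFK} J.~J. Carvajal, D.~Damircheli, T.~F\"uhrer, F.~Fuica,
M.~Karkulik, A space-time finite element method for parabolic obstacle problems,
arXiv:2503.07808 (2025).

\bibitem{Evans} L.~C. Evans, Partial Differential Equations, 2nd ed., American
Mathematical Society, Providence, RI, 2010.

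\end{thebibliography}

\end{document}
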